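# Recovering latent task structure in multi-task learning at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible multi-task learning factorizes the models of $L$ tasks in dimension $d$ as $W=MS$, with an orthogonal basis $M$ and a row-sparse representation $S$. The theorem of Zhong et al. bounds the errors in prediction, in $S$, and in the task relation matrix $S^\top S$. Later work gives optimal rates for $W$, but these transfer poorly to the other two quantities. We give one polynomial-time estimator, which does not need the number $r$ of latent tasks, and prove matching upper and lower bounds for all three. For fixed designs with $d\ge L$, the squared error in $S$ and the error in $S^\top S$ improve on the low-rank plug-in bounds by a factor $\sqrt{d/L}$. Least squares cannot achieve this with any convex spectral penalty or rank constraint. For Gaussian designs with $n$ samples per task, $n\ll d$, we determine the rates at every noise level, including zero. When $L\le d$ and the noise is at most comparable to the signal, the task structure is learnable from $n\gg r\sqrt{d/L}$ samples, whereas the models need $n\gg rd/L$.

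**Keywords:** Multi-task learning; Group structure; Minimax rate

## 1. Introduction

Multi-task learning (MTL) fits several prediction problems together so that related ones can share data. Sharing between unrelated tasks is harmful, so many methods also try to discover how the tasks are related. In a latent task model, this information is carried by the coefficients that express each task in a common basis.

Zhong, Pu, Jiang, Feng and Xue [1] proposed flexible MTL (FMTL), which learns these coefficients without fixing the number of basis tasks. Their main theorem (Theorem 3 there) has three inequalities, for the prediction error, the representation $S$, and the matrix $S^\top S$. The last two are obtained by first controlling the whole model. Better bounds on the model improve them, but this route always pays for learning a basis in $\mathbb R^d$.

In this paper we estimate the representation first and fit the basis afterwards. Under the design condition of [1], this brings all three inequalities to their minimax rates (Theorems 1 and 3(a)). We then treat Gaussian designs with fewer samples per task than features, where that condition fails, and again obtain matching bounds (Theorems 2 and 3(b)). Changing the estimator is necessary: no tuning of FMTL attains the new rates (Theorem 4).

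Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the estimator, Section 5 states its guarantees, and Section 6 compares it with other estimators. Section 7 concludes. Proofs are in the appendices.

## 2. Related work

*Model estimation* is the most studied question. Trace norm regularization estimates $W$ with squared error of order $\sigma^2r(d+L)/n$ for well-conditioned designs [2,3], and this order is optimal. Boursier et al. [4] analyze it for $n<d$, and Ding et al. [5] give a near-optimal first-order method. Our bounds on $W$ serve to show that optimal recovery of $S$ costs nothing in prediction.

*Shared subspace estimation* concerns the column space of $W$, that is, the basis. Following Tripuraneni et al. [6] and Niu et al. [7], Cai, Chakraborty and Kpotufe [8] obtained sharp rates in terms of the smallest nonzero singular value. We use first-moment statistics as these papers do, and a truncation that preserves the subspace, as in [8]. Our target is the other factor, and we assume nothing about the smallest singular value.

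*Matrix denoising* supplies the closest ideas. Cai and Zhang [9] showed that the two singular subspaces of a rectangular matrix have different optimal rates. Bias-corrected Gram matrices appear in [10,11]. Peterfreund and Gavish [12] found the asymptotically optimal shrinkage for recovering a configuration up to rotation, at fixed rank and aspect ratio. Theorem 1 is a finite-sample development of these ideas. Theorems 2 and 3(b) need more, because the unlearned part of each model acts as noise whose level varies between tasks.

Finally, *quadratic functionals* of regression vectors can be estimated from about $\sqrt d$ samples [13], which Kong et al. [14] use to cluster tasks. Guo et al. [15] treat the inner product of two sparse models. To our knowledge, the minimax rates for $S$ and $S^\top S$ in low-rank multi-task regression were not known.

## 3. Formulation

We observe $X_l\in\mathbb R^{d\times n}$ and
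$$y_l=X_l^\top w_l+\xi_l,\qquad l=1,\dots,L,$$
where the $\xi_l\sim N(0,\sigma^2I_n)$ are independent of each other and of the designs, and $\sigma$ is known. The model is $W=[w_1,\dots,w_L]=MS$, where $M$ is orthogonal and $S\in\mathbb R^{d\times L}$ has at most $r$ nonzero rows, $1\le r\le\min(d,L)$. Such a factorization exists exactly when $\operatorname{rank}W\le r$. Put
$$G=S^\top S=W^\top W,\qquad \gamma=\|S\|_F.$$

FMTL minimizes the squared loss plus $\alpha\|S\|_{2,1}+\beta\|S^\top S\|_F^2$, where $\|\cdot\|_{2,1}$ is the sum of the row norms. Eliminating $M$ turns this penalty into $\alpha\|W\|_*+\beta\|W^\top W\|_F^2$ [1].

The pairs $(M,S)$ and $(MO^\top,OS)$ give the same model for every orthogonal $O$. We therefore compare representations after aligning the bases:
$$\operatorname{dist}_F(\hat S,S)=\min_O\|O\hat S-S\|_F,\qquad \operatorname{dist}_{2,1}(\hat S,S)=\min_O\|O\hat S-S\|_{2,1}.$$

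We write $\|\cdot\|$ for the operator norm and $H_+$ for the positive part of a symmetric matrix. All projectors are orthogonal. The constants $c,C,C_i$, and those hidden in $\lesssim$ and $\asymp$, are absolute. The rates involve the increasing, subadditive function
$$h(x)=x+\sqrt{dx}.$$

## 4. Optimization and analysis

The estimator takes a noisy version $Z$ of $W$, noise levels $\eta_1,\dots,\eta_L\in[0,\eta]$ for its columns, a pilot estimate $\tilde W$, and a confidence parameter $b\ge1$. With $C_0$ from fact (F2) in Appendix A, define the threshold
$$\lambda(B,t)=C_0\big(f+\|B\|\sqrt{df}\big),\qquad f=\|B\|_F^2+t\|B\|^2.$$

**Algorithm 1.**

1. Draw a standard Gaussian $N'\in\mathbb R^{d\times L}$. Set $Z_{1,2}=Z\pm N'\operatorname{diag}(\eta_l)$, $D=\sqrt2\operatorname{diag}(\eta_l)$ and $H_i=Z_i^\top Z_i-dD^2$.
2. Let $V$ be the range of $(H_1-\lambda(D,b)I)_+$.
3. Form the classes $T_j=\{l:2^{-j-1}\eta<\eta_l\le2^{-j}\eta\}$ for $j\ge0$, and $T_\infty=\{l:\eta_l=0\}$. Let $J_j$ be the coordinate projector of $T_j$. Let $V_j$ be the range of $(J_jH_1J_j-\lambda(DJ_j,b+j)I)_+$, with threshold zero for $j=\infty$.
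4. Let $\Pi$ project onto $\bigoplus_j(V_j+J_jV)$.
5. Compute a minimizer $\hat S\in\mathbb R^{d\times L}$ of
$$-2\operatorname{tr}(S\Pi H_2\Pi S^\top)+2\lambda(D\Pi,b)\|S\|_F^2+\|S^\top S\|_F^2. \tag{1}$$
6. Choose an orthogonal $\hat M$ minimizing $\|\hat M\hat S-\tilde W\|_F$, and set $\hat W=\hat M\hat S$.

Step 1 is the standard device for splitting one Gaussian observation into two. Up to a constant, (1) equals $\|S^\top S-(\Pi H_2\Pi-\lambda I)\|_F^2$. It is solved by an eigendecomposition, and $\hat S^\top\hat S=(\Pi H_2\Pi-\lambda I)_+$ whenever the right side has rank at most $d$. Step 6 is an orthogonal Procrustes problem, solved by an SVD.

The spaces $V_j$ keep a few noisy tasks from setting the threshold for all the others. The space $V$ preserves the relations between tasks in different classes.

**Inputs for fixed designs.** Suppose $X_lX_l^\top\succeq n\kappa^2I$, and put $\varepsilon=\sigma/(\kappa\sqrt n)$. Let $z_l$ be the least squares estimate of $w_l$ plus an independent $N(0,\varepsilon^2I-\sigma^2(X_lX_l^\top)^{-1})$ vector. Then $Z=W+\varepsilon N$ with $N$ standard Gaussian. Take $\eta_l=\eta=\varepsilon$. Obtain $\tilde W$ from $Z$ by deleting the singular values that are at most $\varepsilon(\sqrt d+\sqrt L+\sqrt{2b})$.

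**Inputs for Gaussian designs.** Suppose $\|w_l\|\le\mu$, and put
$$\tau^2=\sigma^2+\mu^2,\qquad \Psi=\sigma^2L+\tau^2d,\qquad K=\max\{0,\lceil\log_2(\mu^2L/\Psi)\rceil\}.$$
Note that $K=0$ if $L\le d$ or $\sigma\ge\mu$. A *correction* of a current estimate $\tilde W$ uses $m$ fresh samples $(X_l,y_l)$ from each task. It returns
$$z_l=\tilde w_l+\frac{X_l\bar u_l}{m},\qquad \eta_l=\frac{\|\bar u_l\|}{m},\qquad \eta=\frac{2\tau}{\sqrt m}, \tag{2}$$
where $\bar u_l$ is the projection of the residual $u_l=y_l-X_l^\top\tilde w_l$ onto the ball of radius $2\tau\sqrt m$. To *clip* a matrix means to project each column onto the ball of radius $\mu$. Start from $\tilde W=0$, and let $C_1$ be the constant of Lemma 4.

- Repeat $K$ times with $m=\lfloor n/(3K)\rfloor$: correct, keep the top $\lfloor m/(16C_1)\rfloor$ singular values, and clip.
- With $m=\lfloor n/3\rfloor$: correct, delete the singular values that are at most $\sqrt{300C_1\Psi/m}$, and clip. The result is the pilot $\tilde W$.
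- Correct the pilot with $m=\lfloor n/3\rfloor$ to obtain $Z$ and its levels. Take $b=6$.

Neither construction uses $r$.

## 5. Performance bound

**Assumption 1.** The designs are fixed, $\sigma>0$, and $\kappa^2I\preceq X_lX_l^\top/n\preceq\phi^2I$ for all $l$, with $\kappa>0$.

The restricted eigenvalue condition of [1] involves the learned basis $M$, so we read it as holding for every orthogonal $M$. Testing it on matrices with one nonzero entry then gives the lower bound in Assumption 1. The number $\phi$ enters only the prediction bound.

**Theorem 1.** *Under Assumption 1, let $\varepsilon=\sigma/(\kappa\sqrt n)$. With probability at least $1-7e^{-b}$,*
$$\frac1{nL}\sum_l\|X_l^\top(\hat w_l-w_l)\|^2\le\frac{\phi^2}{L}\|\hat W-W\|_F^2\lesssim\frac{\phi^2\varepsilon^2r(d+L+b)}{L},$$
$$\frac1{3r}\operatorname{dist}_{2,1}^2(\hat S,S)\le\operatorname{dist}_F^2(\hat S,S)\lesssim\varepsilon^2r\,h(L+b),$$
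$$\|\hat S^\top\hat S-S^\top S\|_F\lesssim\gamma\varepsilon\sqrt{L+b}+\varepsilon^2\sqrt r\,h(L+b).$$

The table compares orders when $d\ge L\ge b$, $\gamma\ge\varepsilon$ and $\kappa\asymp\phi\asymp1$.

| Bound | Prediction | $\operatorname{dist}_{2,1}$ | Error in $S^\top S$ |
|---|---|---|---|
| Theorem 3 of [1] | $\varepsilon^2rd$ | $\varepsilon r\sqrt{dL}$ | $\gamma\varepsilon\sqrt{rdL}$ |
| Optimal low-rank estimate of $W$, plugged in | $\varepsilon^2rd/L$ | $\varepsilon r\sqrt d$ | $\gamma\varepsilon\sqrt d+\varepsilon^2\sqrt r\,d$ |
| Theorem 1 | $\varepsilon^2rd/L$ | $\varepsilon r(dL)^{1/4}$ | $\gamma\varepsilon\sqrt L+\varepsilon^2\sqrt{rdL}$ |

The first row takes the most favorable reading of [1], with $\beta=0$ and the terms containing its second constant $\kappa_2$ dropped. As printed, $\kappa_2=0$, since it is the infimum over a cone of a ratio that is homogeneous of degree $-1$.

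Assumption 1 forces $n\ge d$. The next result covers scarce data.

**Assumption 2.** The entries of the $X_l$ are independent $N(0,1)$ variables, $\sigma\ge0$, and $\max_l\|w_l\|\le\mu$ for a known $\mu>0$.

Let $L_0=\min\{L,rd/n\}$, and define
$$\rho_W=\min\Big\{\mu^2L,\frac{r\Psi}{n}\Big\},\qquad \rho_S=\frac rn\Big(\sigma^2h(L)+\mu^2\sqrt{dL_0}\Big),\qquad \rho_G=\frac{\mu\sigma L}{\sqrt n}+\frac{\tau^2\sqrt{rdL}}{n}.$$
We use the sample size condition
$$n\ge r\,(\tau^2/\mu^2)\big(1+\sqrt{d/L}\big). \tag{3}$$

**Theorem 2.** *Under Assumption 2, suppose that (3) holds, $3\le n\le d$, and $n\ge CrK$. With probability at least $0.9$,*
$$\|\hat W-W\|_F^2\lesssim\rho_W,\qquad \frac1{3r}\operatorname{dist}_{2,1}^2(\hat S,S)\le\operatorname{dist}_F^2(\hat S,S)\lesssim\rho_S,\qquad \|\hat S^\top\hat S-S^\top S\|_F\lesssim\rho_G.$$

Here $\|\hat W-W\|_F^2/L$ is the average excess prediction risk. The rates contain no logarithm, condition number or incoherence parameter.

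For $L\le d$ and $\sigma\lesssim\mu$,
$$\frac{\rho_S}{\mu^2L}\lesssim\frac rn\sqrt{\frac dL},\qquad\text{whereas}\qquad \frac{\rho_W}{\mu^2L}\asymp\min\Big\{1,\frac{rd}{nL}\Big\}.$$
For example, take $r$ fixed, $L=d^{1/2}$ and $n=d^{1/3}$. The representation is then estimated consistently, although all tasks together have only $d^{5/6}$ samples. Without noise and with $nL\ge rd$, the rates are $\rho_S=\mu^2d(r/n)^{3/2}$ and $\rho_W=\mu^2d(r/n)$.

## 6. Comparisons

### 6.1. Arbitrary estimators

Let $\mathcal W(r,\mu)$ be the set of matrices of rank at most $r$ whose columns have norm at most $\mu$. A number is a *lower bound* for a loss if every estimator, possibly randomized, has loss at least $c$ times that number with probability at least $1/2$, for some $W\in\mathcal W(r,\mu)$. We consider four losses:
$$\|\hat W-W\|_F^2,\qquad\operatorname{dist}_F^2(\hat S,S),\qquad\operatorname{dist}_{2,1}^2(\hat S,S),\qquad\|\hat G-G\|_F.$$

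**Theorem 3.** *Let $d,L\ge C$.*

*(a) Suppose $X_lX_l^\top=nI$. Put $\varepsilon=\sigma/\sqrt n>0$ and $\bar\gamma=\mu\sqrt L$, and assume $\varepsilon^2rh(L)\le\bar\gamma^2$. The four losses have the lower bounds*
$$\min\{\bar\gamma^2,\varepsilon^2r(d+L)\},\qquad\varepsilon^2rh(L),\qquad\varepsilon^2r^2h(L),\qquad\bar\gamma\varepsilon\sqrt L+\varepsilon^2\sqrt r\,h(L).$$

*(b) Suppose Assumption 2 holds, $r\ge2$ and $n\le d/C$. Under (3), the four losses have the lower bounds $\rho_W$, $\rho_S$, $r\rho_S$ and $\rho_G$. If $L\le d$ and (3) fails, then $\mu^2L$ is a lower bound for $\operatorname{dist}_F^2$.*

Part (a) matches Theorem 1, including the minimum, because $\|\hat W-W\|_F\le2\gamma+\operatorname{dist}_F(\hat S,S)$. Part (b) matches Theorem 2. It also shows that for $L\le d$, condition (3) excludes only cases in which $\hat S=0$ is already rate-optimal.

### 6.2. Penalized least squares

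**Theorem 4.** *Suppose $X_lX_l^\top=nI$, $L\ge2r$ and $d\ge CL$. Let $W$ have $r$ nonzero singular values, all equal to $\varepsilon\sqrt d$, where $\varepsilon=\sigma/\sqrt n>0$. With probability at least $1-2e^{-L}$, the bounds*
$$\operatorname{dist}_F^2(\check W,W)\ge\frac{\varepsilon^2rd}{16},\qquad\|\check W^\top\check W-G\|_F\ge\frac{\varepsilon^2\sqrt r\,d}{16}$$
*hold simultaneously for every least squares estimator $\check W$ with a rank constraint, or with a finite convex penalty invariant under left and right orthogonal multiplication.*

This covers FMTL for all $\alpha,\beta\ge0$, even if they are chosen using the data and the true model. On the same instance, Theorem 1 gives $\varepsilon^2r\sqrt{dL}$ and $\varepsilon^2\sqrt{rdL}$. Both are smaller by a factor of order $\sqrt{d/L}$.

## 7. Conclusion

One rank-adaptive estimator attains the minimax rates for the three quantities bounded in [1]. In high dimension, the two that describe the task structure need far fewer samples than the models do.

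Some cases remain open. When $L\gg d$ and $\sigma\ll\mu$, Theorem 2 needs up to $r\log(L/d)$ samples per task, while Theorem 3 needs only order $r$. The Gaussian lower bound does not cover $n$ comparable to $d$. The scarce-data results also rely on isotropic Gaussian features and on knowing $\sigma$ and $\mu$.

## Appendix A. Proofs of Theorems 1 and 2

Besides the Weyl and Eckart–Young–Mirsky inequalities, we use the following facts.

**(F1)** [16] An $a\times p$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt p+\sqrt{2t}$ with probability at least $1-e^{-t}$. For $a\ge p$, its smallest singular value is at least $\sqrt a-\sqrt p-\sqrt{2t}$ with the same probability. For a standard Gaussian $N\in\mathbb R^{d\times L}$ and fixed $B$, Chevet's inequality and Gaussian concentration give $\mathbb E\|NB\|^2\lesssim d\|B\|^2+\|B\|_F^2$. A $k\times p$ matrix of independent signs, $k\le p$, has norm at most $C\sqrt p$ with probability at least $1-2e^{-p}$.

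**(F2)** [17] Let $x_1,\dots,x_a$ be independent $N(0,B^\top B)$ vectors, with $a\le d$, and let $t\ge1$. For a suitable absolute $C_0$, with probability at least $1-e^{-t}$,
$$\Big\|\sum_ix_ix_i^\top-aB^\top B\Big\|\le\lambda(B,t).$$

**(F3)** [18] Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$.

**Lemma 1.**

*(i) For $A,B\in\mathbb R^{d\times L}$, $\operatorname{dist}_F^2(A,B)\le\|A^\top A-B^\top B\|_*$.*

*(ii) If $\operatorname{rank}\hat S\le2r$, then $\operatorname{dist}_{2,1}^2(\hat S,S)\le3r\operatorname{dist}_F^2(\hat S,S)$.*

*(iii) $\|\hat W-W\|_F\le\operatorname{dist}_F(\hat S,S)+2\|\tilde W-W\|_F$.*

*(iv) If $\|Z-W\|\le\theta$, deleting the singular values of $Z$ that are at most $\theta$ gives rank at most $r$ and squared Frobenius error at most $8r\theta^2$. Keeping the top $\bar r\ge r$ singular values gives squared error at most $8\bar r\|Z-W\|^2$.*

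**Proof.** (i) Write $|A|=(A^\top A)^{1/2}$. Polar decomposition gives $\|AB^\top\|_*=\||A||B|\|_*\ge\operatorname{tr}(|A||B|)$. Hence
$$\operatorname{dist}_F^2(A,B)=\|A\|_F^2+\|B\|_F^2-2\|AB^\top\|_*\le\||A|-|B|\|_F^2,$$
and (F3) applies.

(ii) Take the optimal $O$ for $\operatorname{dist}_F$. Rotate the rows of $O\hat S$ outside the support of $S$ so that at most $2r$ of them are nonzero. The Frobenius error is unchanged, and the difference now has at most $3r$ nonzero rows. Apply Cauchy–Schwarz.

(iii) By step 6, $\|\hat W-\tilde W\|_F\le\operatorname{dist}_F(\hat S,S)+\|W-\tilde W\|_F$.

(iv) By Weyl's inequality, the $(r+1)$-th singular value of $Z$ is at most $\|Z-W\|$. The first error therefore has rank at most $2r$ and norm at most $2\theta$. The second has rank at most $2\bar r$ and norm at most $2\|Z-W\|$. ∎

Both constructions of Section 4 will satisfy the following condition.

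**(N)** There is a projector $P$ of rank $k$ with $PW=W$ such that, given $P$, $PZ$ and the levels, $(I-P)Z$ is distributed as $(I-P)N\operatorname{diag}(\eta_l)$ with $N$ standard Gaussian.

Put $A_i=PZ_i$, $F_i=A_i-W$ and $G_i=A_i^\top A_i$. In Lemmas 2 and 3 we assume (N) and condition on $P$, $PZ$, $PN'$ and the levels. Then the $A_i$ are fixed, and we may write
$$Z_i=A_i+(I-P)N_iD$$
with independent standard Gaussian matrices $N_1,N_2$.

**Lemma 2.** *Let $Q$ be a projector on $\mathbb R^L$ independent of $N_i$, and let $t\ge1$. Put $\lambda=\lambda(DQ,t)$, $\nu=\lambda+k\|DQ\|^2$ and $\hat H=(QH_iQ-\lambda I)_+$. With probability at least $1-e^{-t}$,*
$$\operatorname{rank}\hat H\le k,\qquad\|\hat H-QG_iQ\|\le2\nu.$$
*On this event, $\|QG_iQ(I-Q')\|\le2\nu$ for every projector $Q'$ whose range contains that of $\hat H$.*

**Proof.** With $B=DQ$,
$$QH_iQ-QG_iQ=\big[B^\top N_i^\top(I-P)N_iB-(d-k)B^\top B\big]-kB^\top B.$$
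By (F2), this matrix lies between $-\nu I$ and $\lambda I$ with the stated probability. So $QH_iQ$ has at most $k$ eigenvalues above $\lambda$ and none below $-\nu$. Since $|(x-\lambda)_+-x|\le\nu$ for $x\ge-\nu$, the norm bound follows. The last claim holds because $\hat H(I-Q')=0$. ∎

**Lemma 3.** *With probability at least $1-4e^{-b}$, we have $\operatorname{rank}\hat S\le k$ and*
$$\operatorname{dist}_F^2(\hat S,S)\lesssim k\eta^2\Big[\sum_{j<\infty}4^{-j}h(|T_j|)+h(k+b)\Big]+\sum_{i=1}^2\|F_i\|_F^2, \tag{A.1}$$
$$\|\hat S^\top\hat S-G\|_F\lesssim\sqrt k\Big[\sum_l\eta_l^2+\eta^2\sqrt{dL}+\eta^2h(k+b)\Big]+\sum_{i=1}^2\big(\|W^\top F_i\|_F+\|F_i^\top F_i\|_F\big). \tag{A.2}$$

**Proof.** Apply Lemma 2 with $(i,Q,t)=(1,I,b)$, with $(1,J_j,b+j)$ for each finite $j$, and with $(2,\Pi,b)$. The last choice is allowed because $\Pi$ depends only on $N_1$. For $J_\infty$ the conclusion holds surely, with $\nu=0$. The total failure probability is at most $(2+\sum_{j\ge0}e^{-j})e^{-b}\le4e^{-b}$.

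The range of $\Pi$ contains $V$, and $G_1$ has rank at most $k$. Thus
$$\|G_1(I-\Pi)\|_F\lesssim\sqrt k\Big[\sum_l\eta_l^2+\eta^2\sqrt{dL}+\eta^2h(k+b)\Big]. \tag{A.3}$$
The range also contains $V_j$, and $A_1J_j$ has rank at most $\min(k,|T_j|)$. Therefore
$$\|A_1J_j(I-\Pi)\|_F^2\lesssim\min(k,|T_j|)\,4^{-j}\eta^2\big[h(|T_j|+b+j)+k\big]\lesssim k\,4^{-j}\eta^2\big[h(|T_j|)+(1+j)h(b)\big].$$
Since $\Pi$ commutes with each $J_j$, summing gives
$$\|A_1(I-\Pi)\|_F^2\lesssim k\eta^2\Big[\sum_{j<\infty}4^{-j}h(|T_j|)+h(b)\Big]. \tag{A.4}$$

Each $J_j\Pi$ has rank at most $2k$, so $\|D\Pi\|_F^2\le\sum_j4k\,4^{-j}\eta^2\le6k\eta^2$. The last application of Lemma 2 now gives $\operatorname{rank}\hat S\le k$ and
$$\|\hat S^\top\hat S-\Pi G_2\Pi\|\lesssim\eta^2h(k+b). \tag{A.5}$$
The matrix in (A.5) has rank at most $2k$. By Lemma 1(i), $\operatorname{dist}_F^2(\hat S,A_2\Pi)\lesssim k\eta^2h(k+b)$. Also
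$$\|A_2\Pi-W\|_F\le\|F_2\|_F+\|F_1\|_F+\|A_1(I-\Pi)\|_F.$$
Together with (A.4), this proves (A.1).

Finally, $\|G-\Pi G\Pi\|_F\le2\|G(I-\Pi)\|_F$, so
$$\|\hat S^\top\hat S-G\|_F\le\|\hat S^\top\hat S-\Pi G_2\Pi\|_F+\|G_2-G\|_F+2\|G_1-G\|_F+2\|G_1(I-\Pi)\|_F.$$
Insert (A.3), (A.5) and $G_i-G=W^\top F_i+F_i^\top W+F_i^\top F_i$ to obtain (A.2). ∎

**Proof of Theorem 1.** Condition (N) holds with $P$ the projector onto the column space of $W$, so $k\le r$. All tasks lie in $T_0$. Each $F_i$ is distributed as $\sqrt2\varepsilon PN$. By (F1), outside an event of probability $3e^{-b}$,
$$\|F_1\|,\|F_2\|\lesssim\varepsilon\sqrt{L+b},\qquad\|Z-W\|\le\varepsilon(\sqrt d+\sqrt L+\sqrt{2b}).$$
In Lemma 3, use $\|F_i\|_F^2\le r\|F_i\|^2$, $\|W^\top F_i\|_F\le\gamma\|F_i\|$ and $\|F_i^\top F_i\|_F\le\sqrt r\|F_i\|^2$. With Lemma 1(ii), this gives the second and third bounds. Lemma 1(iii), (iv) and $h(L+b)\lesssim d+L+b$ give the first. ∎

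For Gaussian designs, we first analyze one correction.

**Lemma 4.** *Under Assumption 2, fix $\tilde W$ with columns of norm at most $\mu$. Put $\Delta=W-\tilde W$, $v_l=\sigma^2+\|\Delta_l\|^2$ and $v=\sum_lv_l$. The correction (2) satisfies (N), with $P$ the projector onto the span of the columns of $W$ and $\tilde W$. Moreover, $\eta_l^2\le q_lv_l/m$ with $q_l\sim\chi_m^2/m$, and*
$$\mathbb E\|Z-W\|^2\le C_1\frac{\tau^2d+v}{m},\qquad\mathbb E\|F_i\|_F^2\lesssim\frac{kv}{m},$$
$$\mathbb E\|W^\top F_i\|_F^2\lesssim\frac{\mu^2Lv}{m},\qquad\mathbb E\|F_i^\top F_i\|_F^2\lesssim\frac{k(\tau^4dL+v^2)}{m^2}.$$

**Proof.** The residual $u_l$ is a function of $PX_l$ and $\xi_l$, which are independent of $(I-P)X_l$. This gives (N).

If $v_l=0$, then $z_l=w_l$ and $\eta_l=0$. Otherwise $u_l\sim N(0,v_lI_m)$, and we put $q_l=\|u_l\|^2/(mv_l)$. Gaussian conditioning on $u_l$ gives
$$z_l-w_l=(a_l-1)\Delta_l+\eta_lg_l,\qquad a_l=\frac{u_l^\top\bar u_l}{mv_l}=\min\Big\{q_l,\,2\tau\sqrt{q_l/v_l}\Big\},$$
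where $g_l\sim N(0,I-\Delta_l\Delta_l^\top/v_l)$ is independent of $u_l$. Since $v_l\le4\tau^2$, the number $a_l$ lies between $1$ and $q_l$. Hence $\mathbb E(a_l-1)^2\le2/m$ and $\mathbb E(a_l-1)^4\lesssim m^{-2}$.

The matrix with columns $(a_l-1)\Delta_l$ has expected squared Frobenius norm at most $2v/m$. For the matrix with columns $\eta_lg_l$, condition on the residuals and add independent Gaussian vectors that raise the covariance of each $g_l$ to $I$. Jensen's inequality and (F1) bound its expected squared norm by $C(d\eta^2+\mathbb E\sum_l\eta_l^2)$. This proves the first estimate.

The columns $f_l$ of $F_i$ are independent. Given $u_l$, the vector $f_l$ is Gaussian with mean $(a_l-1)\Delta_l$ and covariance at most $2\eta_l^2P$. Therefore
$$\mathbb Ef_lf_l^\top\preceq\frac{4v_l}{m}P,\qquad\mathbb E\|f_l\|^4\lesssim\frac{k^2v_l^2}{m^2}.$$
The second and third estimates follow by taking traces. The fourth follows from $k\le d$ and
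$$\mathbb E\|F_i^\top F_i\|_F^2=\sum_l\mathbb E\|f_l\|^4+\sum_{l\ne l'}\operatorname{tr}\big(\mathbb Ef_lf_l^\top\,\mathbb Ef_{l'}f_{l'}^\top\big).\qquad∎$$

**Proof of Theorem 2.** Condition (3) and $n\le d$ give $r\le n$, $r\tau^2\le n\mu^2$ and $r\le L_0\le d$.

*The pilot.* Let $e_i$ be the expected squared Frobenius error after $i$ of the first $K$ rounds. Since $n\ge CrK$, each of these rounds keeps at least $r$ singular values. Clipping increases neither the rank nor the error. Lemmas 1(iv) and 4 give $e_{i+1}\le(\Psi+e_i)/2$, so
$$e_K\le\Psi+2^{-K}\mu^2L\le2\Psi.$$
The next correction thus has $\mathbb E\|Z-W\|^2\le3C_1\Psi/m$. By Markov's inequality, Lemma 1(iv) and clipping, with probability at least $0.99$,
$$\operatorname{rank}\tilde W\le r,\qquad\|\Delta\|_F^2\lesssim\rho_W,\qquad\text{where }\Delta=W-\tilde W.$$
Condition on such a pilot. In the final correction, $k\le2r$, $m\asymp n$ and $h(k+b)\lesssim\sqrt{dr}$.

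*The classes.* Put $x_j=4^{-j}\tau^2$. If $l\in T_j$, then $q_lv_l>x_j$. Thus $\mathbb E\sum_jx_j|T_j|\le v$. Also, either $q_l\sigma^2>x_j/2$ or $q_l\|\Delta_l\|^2>x_j/2$. Since $\mathbb Eq_l^3\le15$, Markov's inequality gives
$$\mathbb E|T_j|\le L\min\{1,120\sigma^6/x_j^3\}+2\|\Delta\|_F^2/x_j.$$
By Jensen's inequality and summation of geometric series,
$$\mathbb E\sum_jx_j\sqrt{|T_j|}\lesssim\sigma^2\sqrt L+\tau\|\Delta\|_F.$$

Lemma 3 fails with probability at most $4e^{-6}<0.01$. Apply Markov's inequality to the right sides of (A.1) and (A.2), using these estimates and Lemma 4. With overall probability at least $0.9$,
$$\operatorname{dist}_F^2(\hat S,S)\lesssim\frac rn\Big[\sigma^2h(L)+\|\Delta\|_F^2+\tau\sqrt d\,\|\Delta\|_F+\tau^2\sqrt{dr}\Big], \tag{A.6}$$
$$\|\hat S^\top\hat S-G\|_F\lesssim\mu\sqrt{\frac{Lv}{n}}+\frac{\sqrt r\,v}{n}+\frac{\tau^2\sqrt{rdL}}{n}. \tag{A.7}$$

*Simplification.* If $\sigma\ge\mu$, then $\|\Delta\|_F^2\lesssim\sigma^2L$, and the bracket in (A.6) is $\lesssim\sigma^2h(L)$.

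Suppose $\sigma<\mu$. If $L_0=L$, use $\|\Delta\|_F^2\lesssim\mu^2L_0$. Otherwise use $\|\Delta\|_F^2\lesssim\sigma^2rL/n+\mu^2L_0$ and
$$\mu\sigma\sqrt{drL/n}=\mu\sigma\sqrt{LL_0}\le\sigma^2L+\mu^2L_0.$$
Since $r\le L_0\le d$, in every case (A.6) gives $\operatorname{dist}_F^2(\hat S,S)\lesssim\rho_S$.

In (A.7), the second term is at most twice the first, because $v\le4\tau^2L$ and $r\tau^2\le n\mu^2$. Since $v\lesssim\sigma^2L+\tau^2rd/n$, the total is $\lesssim\rho_G$.

Finally, $\rho_S\le\mu^2L$ by (3), and $\rho_S\lesssim r\Psi/n$. So $\rho_S\lesssim\rho_W$, and Lemma 1(ii), (iii) finish the proof. ∎

## Appendix B. Proof of Theorem 3

We use the following form of Fano's inequality (see [19]). Let $\mathsf I$ be the mutual information between a random parameter and the data. If an event has probability at most $e^{-a}$ when the two are drawn independently, then its actual probability is at most $(\mathsf I+\log2)/a$. Also, $\mathsf I$ is at most the average Kullback–Leibler divergence from the law of the data to any fixed law.

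Put $k=\max\{1,\lfloor r/100\rfloor\}\asymp r$ and $d'=\lfloor d/2\rfloor$. Fix $p$ with $\max\{12k,125\}\le p\le L/2$. We place a random signal $B\in\mathbb R^{d'\times p}$ in the first $d'$ coordinates of the first $p$ tasks. Unspecified entries of $W$ are zero.

For now, suppose these tasks have noise variance $s^2>0$. For either design, comparison with $B=0$ gives
$$\mathsf I\le n\,\mathbb E\|B\|_F^2/(2s^2). \tag{B.1}$$

### B.1. Three priors

**Prior 1.** Let $B=\delta U\Omega$. Here $U\in\mathbb R^{d'\times k}$ has independent $N(0,1/d')$ entries, and $\Omega\in\{\pm1\}^{k\times p}$ is uniform, with columns $\omega_l$. Put
$$R=\min\{\mu^2p,\ ks^2h(p)/n\},\qquad\delta^2=cR/(kp).$$
We show that the last three losses have the lower bounds
$$R,\qquad kR,\qquad R/\sqrt k. \tag{B.2}$$

Given $\Omega$ and the designs, the responses are centered Gaussian with covariance $\Sigma_\Omega\succeq s^2I$. Its off-diagonal blocks are $\delta^2\langle\omega_l,\omega_{l'}\rangle X_l^\top X_{l'}/d'$, with the designs restricted to the first $d'$ coordinates. Its block diagonal part $\Sigma_0\succeq s^2I$ does not depend on $\Omega$. Writing $E=\Sigma_\Omega-\Sigma_0$, Taylor's formula gives
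$$\mathrm{KL}\big(N(0,\Sigma_\Omega)\,\|\,N(0,\Sigma_0)\big)=\frac12\int_0^1(1-t)\operatorname{tr}\big[((\Sigma_0+tE)^{-1}E)^2\big]dt\le\frac{\|E\|_F^2}{4s^4}.$$
For $l\ne l'$, both designs have $\mathbb E\|X_l^\top X_{l'}\|_F^2=n^2d'$, and $\mathbb E\langle\omega_l,\omega_{l'}\rangle^2=k$. Together with (B.1), the information about $\Omega$ satisfies, for small $c$,
$$\mathsf I\le kp\min\Big\{\frac{n\delta^2}{2s^2},\frac{pn^2\delta^4}{4d's^4}\Big\}\le\frac{kp}{100}.$$

Let $Q$ be a fixed projector on $\mathbb R^p$ of rank $2k$. For a uniform sign vector $\omega$ and a standard Gaussian vector $g$,
$$\mathbb Ee^{\|Q\omega\|^2/4}=\mathbb Ee^{\langle Qg,\omega\rangle/\sqrt2}\le\mathbb Ee^{\|Qg\|^2/4}=2^k.$$
Hence $\Pr(\|\Omega Q\|_F^2\ge kp/2)\le2^{k^2}e^{-kp/8}\le e^{-kp/16}$. By Fano's inequality, every data-dependent projector $\hat Q$ of rank $2k$ has $\|\Omega(I-\hat Q)\|_F^2\ge kp/2$ with probability at least $3/4$.

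By (F1), with probability at least $0.95$, the singular values of $U$ lie in $[1/2,2]$ and $\|\Omega\|\lesssim\sqrt p$. On these events the columns of $B$ have norm at most $\mu/2$, and
$$\|B(I-\hat Q)\|_F^2\gtrsim R,\qquad\|B(I-\hat Q)\|_*\ge\frac{\|B(I-\hat Q)\|_F^2}{\|B\|}\gtrsim\sqrt{kR}. \tag{B.3}$$

Let $W_p$ and $\hat S_p$ denote the first $p$ columns of $W$ and $\hat S$. We use only that $\operatorname{rank}W_p\le2k$ and that $B$ consists of rows of $W_p$. Let $\hat Q$ project onto the top $2k$ right singular vectors of $\hat S_p$. For the Frobenius and trace norms, and every orthogonal $O$, the Eckart–Young–Mirsky theorem gives
$$\|B(I-\hat Q)\|_\bullet\le\|W_p-O\hat S_p\|_\bullet+\|\hat S_p(I-\hat Q)\|_\bullet\le2\|W-O\hat S\|_\bullet.$$
Since $\|\cdot\|_{2,1}\ge\|\cdot\|_*$, (B.3) gives the first two bounds in (B.2).

For the third, define $\hat Q$ in the same way from the leading $p\times p$ block of $\hat G$. With $G_p=W_p^\top W_p$,
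$$2\|\hat G-G\|_F\ge\|G_p(I-\hat Q)\|_F\ge\frac{\operatorname{tr}(G_p(I-\hat Q))}{\sqrt{2k}}\ge\frac{\|B(I-\hat Q)\|_F^2}{\sqrt{2k}}.$$

The other two priors use a consequence of the inequalities of Hoeffding and Fano. If $a\ge125$ uniform signs have $\mathsf I\le a/100$, then any decoder gets at least $a/4$ of them wrong with probability at least $3/4$.

**Prior 2.** Let $e$ be the first coordinate vector. Give $B$ the columns $\delta\omega_le$, with uniform signs $\omega_l$ and $\delta=\min\{\mu,s/\sqrt n\}/8$. Give the last $\lceil L/2\rceil$ tasks the fixed model $\mu e$. By (B.1), $\mathsf I\le p/100$.

For $l\le p$ and $l'$ among the last tasks, $G_{ll'}=\delta\mu\omega_l$. Decode $\omega_l$ by the sign of the sum of $\hat G_{ll'}$ over these $l'$. Each wrong sign contributes at least $\delta^2\mu^2L/2$ to $\|\hat G-G\|_F^2$. So $\|\hat G-G\|_F$ has the lower bound
$$\mu\sqrt{pL}\,\min\{\mu,s/\sqrt n\}. \tag{B.4}$$

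**Prior 3.** Split the $p$ tasks into $k$ groups of size at least $p/(2k)$. All tasks in a group share $\delta$ times a uniform sign vector in $\mathbb R^{d'}$, independently across groups. Take $\delta^2=c\min\{\mu^2/d',s^2k/(np)\}$. The columns have norm at most $\mu/2$, and (B.1) gives $\mathsf I\le kd'/100$. Decoding the $kd'$ signs by group averages of $\hat W$ shows that $\|\hat W-W\|_F^2$ has the lower bound
$$\min\{\mu^2p,\ s^2kd/n\}. \tag{B.5}$$

### B.2. The contribution of label noise

For $\sigma>0$, take $s=\sigma$ and $p=\lfloor L/2\rfloor$. The hypothesis of (a), and likewise (3), gives $R\asymp r\sigma^2h(L)/n$ and $\sigma/\sqrt n\le\mu$. Since $\|\hat W-W\|_F\ge\operatorname{dist}_F(\hat W,W)$, the bounds (B.2), (B.4) and (B.5) prove (a). For Gaussian designs they give the same four lower bounds:
$$\min\Big\{\mu^2L,\frac{\sigma^2r(d+L)}n\Big\},\quad\frac{r\sigma^2h(L)}n,\quad\frac{r^2\sigma^2h(L)}n,\quad\frac{\mu\sigma L}{\sqrt n}+\frac{\sqrt r\,\sigma^2h(L)}n. \tag{B.6}$$

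### B.3. Latent tasks that act as noise

Now assume the setting of (b), with any $\sigma\ge0$. Since $r\ge2$, we have $2k\le r$. Take
$$p=\min\{\lfloor L/2\rfloor,\ k\lfloor d/(20n)\rfloor\}\asymp L_0.$$
This choice is admissible when $n\le d/C$. Split the first $p$ tasks into at most $k$ groups, each holding at most $d/20$ samples in total. In the remaining $d''=d-d'$ coordinates, give every task in group $i$ the same vector $g_i\sim N(0,\mu^2I/(16d''))$, independently across groups. This adds at most $k$ to the rank.

Let $\Xi_i$ collect the last $d''$ coordinates of all samples in group $i$. It has at most $d''/10$ columns. By (F1) and a union bound, with probability at least $0.95$, all groups satisfy
$$\|g_i\|\le\mu/2,\qquad\Xi_i^\top\Xi_i\succeq(d''/4)I.$$

Condition on designs $\Xi_i$ with the second property. The added response $\Xi_i^\top g_i$ is then Gaussian with covariance at least $(\mu/8)^2I$, and it is independent of $B$ and of the first $d'$ design coordinates. The data can therefore be generated from the model of Section B.1 with $s=\mu/8$ by adding independent noise. By data processing, all three information bounds remain valid.

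The reductions in Section B.1 also remain valid. The matrix $W_p$ has rank at most $2k$ and contains the rows of $B$, and the entries decoded in Priors 2 and 3 are unchanged. After removing the exceptional events, each loss bound holds together with $W\in\mathcal W(r,\mu)$ with probability above $1/2$. Thus (B.2), (B.4) and (B.5) hold with $s\asymp\mu$ and $p\asymp L_0$.

Assume (3). Then $r\sqrt{dL_0}/n\le L_0$. For $L_0=L$ this follows from (3), and otherwise the ratio of the two sides is $\sqrt{r/n}\le1$. Hence $R\gtrsim r\mu^2\sqrt{dL_0}/n$, which gives the remaining terms of $\rho_S$ and $r\rho_S$.

The loss $\|\hat G-G\|_F$ has the lower bound $\mu^2\sqrt{rdL}/n$. This follows from (B.2) when $L_0=L$, and from (B.4) when $L_0=rd/n$. Finally, (B.5) gives $\mu^2L_0$ for the first loss. Taking maxima with (B.6) yields $\rho_W$, $\rho_S$, $r\rho_S$ and $\rho_G$.

It remains to treat $L\le d$ when (3) fails, that is, when $r\tau^2h(L)/n>\mu^2L$. If $\sigma\ge\mu$, the choice in Section B.2 has $R\asymp\mu^2L$. If $\sigma<\mu$, then $rd/n\ge r\sqrt{dL}/n>L/4$. The present choice then has $p\asymp L$ and $R\asymp\mu^2L$. ∎

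## Appendix C. Proof of Theorem 4

Put $s=\varepsilon\sqrt d$. Up to scaling and an additive constant, the squared loss of a candidate $\check W$ is $\|\check W-Z\|_F^2$, where $Z=W+\varepsilon N$. By (F1) and (F2), with probability at least $1-2e^{-L}$,
$$\|Z^\top Z-G-s^2I\|\le2\varepsilon\|W^\top N\|+\varepsilon^2\|N^\top N-dI\|\lesssim\varepsilon^2\sqrt{dL}.$$
For $d\ge CL$, the left side is at most $s^2/100$. For $i\le r$, the singular values $\zeta_i$ of $Z$ then satisfy
$$\zeta_i^2/s^2\in[1.99,2.01],\qquad\zeta_{i+r}^2/s^2\in[0.99,1.01].$$
In particular, $\zeta_i-\zeta_{i+r}<s/2$.

Let $t_i$ be the singular values of $\check W$. Under a rank constraint, $t_i\in\{0,\zeta_i\}$, so $|t_i-s|\ge s/4$ for $i\le r$.

Under a convex invariant penalty, $Z\mapsto\check W$ is a proximal map. It is nonexpansive and commutes with left and right orthogonal multiplication. By uniqueness and von Neumann's trace inequality, $\check W$ has the same ordered singular vectors as $Z$. Comparing $Z$ with the matrix obtained by exchanging $\zeta_i$ and $\zeta_{i+r}$ gives
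$$t_i-t_{i+r}\le\zeta_i-\zeta_{i+r}<s/2.$$

In both cases, for each $i\le r$, either $|t_i-s|\ge s/4$ or $t_{i+r}\ge s/4$. The Frobenius distance between two matrices is at least the Euclidean distance between their ordered singular values. Applied to $(O\check W,W)$ and to $(\check W^\top\check W,G)$, this gives squared distances of at least $rs^2/16$ and $rs^4/256$. ∎
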